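# Sharp Performance Guarantees for Risk Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk sensitive $Q$-learning moves from the expected return criterion to the worst case criterion as a parameter $\kappa$ runs from $0$ to $1$. Neuneier and Mihatsch stated bounds on what its policy loses under each criterion. Their worst case bound is proportional to the horizon $1/(1-\gamma)$ and inversely proportional to the probability of a worst transition. We prove a guarantee for the whole distribution of the return in which neither factor appears. The shortfall of the return below the optimal worst case value, measured in units of the inherent risk of the problem, is dominated in increasing convex order by one explicit law that depends on $\kappa$ alone. Up to a shift, this is Darling's law for the ratio of a heavy tailed sum to its largest term. The comparison is best possible for all increasing convex functions at once, and it gives the exact exponential decay rate of large shortfalls. We also show that the two original inequalities fail in their componentwise form, and we determine the optimal constants of their uniform versions.

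## 1 HOW MUCH A CAUTIOUS POLICY CAN STILL LOSE

A decision maker who gives up expected return for safety wants to know how much safety has been bought. In a Markov decision problem (MDP) there is a natural benchmark: the largest return that some policy secures on every trajectory. For an investor this may be the return from holding cash. A moderately cautious policy will sometimes finish below the benchmark, and the question is how far and how often.

Neuneier & Mihatsch (1999) obtain cautious policies by giving negative temporal differences more weight than positive ones. Their main theorem, stated without proof, bounds the loss in expected return and the loss in worst case return. The second bound concerns the single worst trajectory. It therefore says little when the horizon is long or bad transitions are rare, although these are typical reasons for wanting risk control.

The convergence theory of the algorithm is developed in Mihatsch & Neuneier (2002). Its optimality equation is now understood as dynamic programming with a nested coherent risk measure (Ruszczyński, 2010), namely an expectile (Bellini et al., 2014). Clavier et al. (2024) identify the solution with the value of a robust MDP. Ghanem & Ghogho (2026) use a variance estimate to bound the distance between an upper expectile fixed point and the risk neutral optimum. Nested and static risk measures are compared by Iancu et al. (2015), and the time consistency of expectiles is studied by Bellini et al. (2018). To our knowledge, neither the best constants in the original theorem nor the extremal distribution of the shortfall has been determined.

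We determine both. The main observation is that the optimality equation imposes a budget: the loss possible in the next step and the expected sum of all future losses cannot both be large. Exponential tails for increasing processes with bounded expected future growth go back to Garsia and Neveu (Garsia, 1973; see Kühn & Schilling, 2022). We solve the extremal problem for the joint budget exactly, using Burkholder's (1984) method of special functions. The extremal law is known from a different problem (Darling, 1952; Pitman & Yor, 1997). Section 2 fixes the setting, section 3 proves the guarantees, and section 4 constructs investment problems which show that they cannot be improved.

## 2 THE RISK SENSITIVE POLICY AND ITS SHORTFALL

Consider an MDP with finite state space $S$, finite action space $U$, transition probabilities $p_{ij}(u)$, rewards $g_i(u)$ and discount factor $0<\gamma<1$. We call $j$ a *successor* of $(i,u)$ if $p_{ij}(u)>0$, and write $E_{iu}$ for the average over $j$ with these weights. Trajectories always move to successors.

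For a policy $\pi:S\to U$, the return from $(i_0,u_0)=(i,u)$ is
$$G^\pi(i,u)=\sum_{t\ge0}\gamma^tg_{i_t}(u_t),\qquad u_t=\pi(i_t)\ \text{ for } t\ge1 .$$
Its mean is $\overline Q^\pi(i,u)$ and its infimum over trajectories is $\underline Q^\pi(i,u)$. The maxima over policies satisfy
$$\overline Q^*(i,u)=g_i(u)+\gamma E_{iu}\overline V^*(j),\qquad 
\underline Q^*(i,u)=g_i(u)+\gamma\min_{j:\,p_{ij}(u)>0}\underline V^*(j) \tag{1}$$
(see Heger, 1994, for the second equation). Here and below, $V$ is the maximum over actions of the corresponding $Q$.

Fix $0<\kappa<1$ and put
$$\beta=\frac{1-\kappa}{1+\kappa},\qquad c=\frac{2\kappa}{1-\kappa}=\frac1\beta-1 .$$
The risk sensitive function $Q_\kappa$ is defined by requiring its temporal differences
$$\delta=\delta(i,u,j)=g_i(u)+\gamma V_\kappa(j)-Q_\kappa(i,u)$$
to satisfy $(1-\kappa)E_{iu}\delta^+=(1+\kappa)E_{iu}\delta^-$, where $x^\pm=\max(\pm x,0)$. Equivalently,
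$$E_{iu}\,\delta=c\,E_{iu}\,\delta^-\qquad\text{for all }(i,u). \tag{2}$$
This says that $Q_\kappa(i,u)$ is the expectile of $g_i(u)+\gamma V_\kappa(j)$ at level $(1-\kappa)/2$. Expectiles are monotone and commute with adding constants. Hence (2) is the fixed point equation of a $\gamma$-contraction and has exactly one solution. Let $\pi_\kappa$ be any policy that is greedy for $Q_\kappa$.

Let $p_\kappa(i,u)$ be the total probability of those successors of $(i,u)$ at which $V_\kappa$ is smallest. Theorem 2 of Neuneier & Mihatsch (1999) asserts that, componentwise,
$$\overline Q^*-\overline Q^{\pi_\kappa}\le\frac{2\kappa\gamma}{1-\gamma}\,(\overline Q^*-\underline Q^*),\qquad 
\underline Q^*-\underline Q^{\pi_\kappa}\le\frac{\gamma}{1-\gamma}\,\frac{\overline Q^*-\underline Q^*}{c\,p_\kappa}. \tag{3}$$
Section 4 gives a counterexample to both assertions. They become true when the local quantities on the right are replaced by
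$$D=\max_{i,u}\,(\overline Q^*-\underline Q^*)(i,u),\qquad p_*=\min_{i,u}p_\kappa(i,u),$$
and we compare our results with this uniform reading. The number $D$ measures the inherent risk of the MDP and does not depend on $\kappa$.

Our main object is the *shortfall*, the random variable
$$L=L(i,u)=\big(\underline Q^*(i,u)-G^{\pi_\kappa}(i,u)\big)^+ .$$
The second inequality in (3) concerns only its supremum.

## 3 SHARP BOUNDS FOR THE RISK SENSITIVE POLICY

We first introduce the comparison law. Let
$$\nu(dv)=\beta v^{-1-\beta}\,dv\qquad\text{on }(0,1).$$
Let $Y_t$ be the sum of the jumps up to time $t$ of a Poisson point process with intensity $dt\,\nu(dv)$. Let $T$ be an independent exponential time with mean one, and set $Z_\kappa=Y_T$. Then, for $\lambda\ge0$,
$$Ee^{-\lambda Z_\kappa}=\Big(1+\int(1-e^{-\lambda v})\,\nu(dv)\Big)^{-1},\qquad EZ_\kappa=\int v\,\nu(dv)=\frac1c . \tag{4}$$
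The law of $1+Z_\kappa$ is Darling's (1952) limit for the sum of independent positive variables with tail index $\beta$, divided by their maximum. We will not need this interpretation.

The first lemma extracts the budget from the optimality equation. Along a trajectory of $\pi_\kappa$ we write $\delta_t=\delta(i_t,u_t,i_{t+1})$.

**Lemma 1 (Loss Budget)** *We have $\underline Q^*\le Q_\kappa\le\overline Q^{\pi_\kappa}\le\overline Q^*$. The function $y=\overline Q^{\pi_\kappa}-Q_\kappa$ satisfies*
$$y(i,u)=c\,E\sum_{t\ge0}\gamma^t\delta_t^-=E_{iu}\big[c\,\delta^-+\gamma\,y(j,\pi_\kappa(j))\big]. \tag{5}$$
*For every successor $j$ of $(i,u)$,*
$$\delta^-(i,u,j)\le D-(\overline Q^*-Q_\kappa)(i,u)\le D-y(i,u). \tag{6}$$
*On every trajectory,*
$$L\le\sum_{t\ge1}\gamma^t\delta_t^- . \tag{7}$$

*Proof.* Let $m$ be the minimum of $Q_\kappa-\underline Q^*$, attained at $(i,u)$. By (2), some successor $j$ has $\delta(i,u,j)\le0$. Hence
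$$Q_\kappa(i,u)\ge g_i(u)+\gamma V_\kappa(j)\ge g_i(u)+\gamma\underline V^*(j)+\gamma m\ge\underline Q^*(i,u)+\gamma m .$$
So $m\ge\gamma m$, which gives $m\ge0$. For every pair $(i,u)$ and every successor $j$ it follows that
$$Q_\kappa(i,u)+\delta(i,u,j)=g_i(u)+\gamma V_\kappa(j)\ge\underline Q^*(i,u). \tag{8}$$
Thus $\delta^-\le Q_\kappa-\underline Q^*\le D-(\overline Q^*-Q_\kappa)$. Together with $\overline Q^{\pi_\kappa}\le\overline Q^*$ this proves (6).

Since $V_\kappa(i_t)=Q_\kappa(i_t,u_t)$ for $t\ge1$, the temporal differences telescope:
$$G^{\pi_\kappa}(i,u)=Q_\kappa(i,u)+\sum_{t\ge0}\gamma^t\delta_t .$$
Taking expectations and using (2) gives (5), and in particular $y\ge0$. Applying (8) to the term $t=0$ gives (7). ∎

The second lemma identifies the largest total loss that such a budget permits.

**Lemma 2 (Comparison Property)** *Let $(\mathcal F_t)_{t\ge1}$ be a filtration. Let $y_t\ge0$ be $\mathcal F_t$-measurable and $d_t\ge0$ be $\mathcal F_{t+1}$-measurable, with*
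$$E[\,c\,d_t+y_{t+1}\mid\mathcal F_t\,]\le y_t,\qquad d_t+y_t\le1\qquad(t\ge1). \tag{9}$$
*Then $E\phi\big(\sum_{t\ge1}d_t\big)\le E\phi(Z_\kappa)$ for every nondecreasing convex $\phi:[0,\infty)\to\mathbb R$.*

*Proof.* By truncating the slope of $\phi$ and using monotone convergence, we may assume that $\phi$ is Lipschitz. Then $\psi(a)=E\phi(a+Z_\kappa)$ is nondecreasing, convex and Lipschitz. Write $\psi'$ for its right derivative. For $a\ge0$ and $0\le w\le1$ define
$$F(a,w)=\psi(a)-\int\big(\psi(a+wv)-\psi(a)\big)\,\nu(dv),\qquad 
\mu(a,w)=\int v\,\psi'(a+wv)\,\nu(dv).$$
The integrals converge, and $\mu$ is nonnegative and bounded.

*Step 1: we show that*
$$\phi(a)\le F(a,w)\le\psi(a). \tag{10}$$
The function $F$ is nonincreasing in $w$ and $F(a,0)=\psi(a)$, so it suffices to prove $F(a,1)=\phi(a)$. Define $\psi_\varepsilon$ like $\psi$, but count only the jumps larger than $\varepsilon$. These arrive at a finite rate. Conditioning on whether $T$ or such a jump comes first gives
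$$\big(1+\nu((\varepsilon,1))\big)\psi_\varepsilon(a)=\phi(a)+\int_\varepsilon^1\psi_\varepsilon(a+v)\,\nu(dv),$$
that is,
$$\phi(a)=\psi_\varepsilon(a)-\int_\varepsilon^1\big(\psi_\varepsilon(a+v)-\psi_\varepsilon(a)\big)\,\nu(dv).$$
As $\varepsilon\to0$ we have $\psi_\varepsilon\to\psi$ pointwise, and the integrand is at most $v$ times the Lipschitz constant of $\phi$. Dominated convergence proves the claim.

*Step 2: for $a\ge 0$, $0\le d\le w\le1$ and $0\le w'\le1$ we show that*
$$F(a+d,w')\le F(a,w)+\mu(a,w)\,(cd+w-w'). \tag{11}$$
Both sides are linear in $\psi$, and they agree when $\psi$ is constant. Moreover,
$$\psi(a+x)=\psi(a)+\int_{[0,\infty)}(x-b)^+\,M(db),$$
where $M$ is the finite positive measure with $M([0,x])=\psi'(a+x)$. It therefore suffices to check (11) for $a=0$ and $\psi(x)=(x-b)^+$ with $b\ge0$. Abbreviate $\mu=\mu(0,w)$.

Suppose $d\le b$. Then $\psi(d)=\psi(0)=0$, so monotonicity of $\psi$ gives $F(d,w')\le F(0,w')$. Integrating the tangent inequality
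$$\psi(w'v)\ge\psi(wv)+(w'-w)\,v\,\psi'(wv)$$
gives $F(0,w')\le F(0,w)+\mu(w-w')$. Since $\mu cd\ge0$, (11) follows.

Suppose $d>b$, and put $\theta=b/w\in[0,1)$. Direct integration gives
$$c\mu=1-\theta^{1-\beta},\qquad F(0,w)=-\mu w+\theta^{1-\beta}w-b,\qquad F(d,w')=d-b-\frac{w'}c .$$
The right side of (11) minus the left side therefore equals
$$\theta^{1-\beta}\Big(w-d+\frac{w'}c\Big),$$
which is nonnegative because $d\le w$.

*Step 3: conclusion.* Put $A_t=\sum_{1\le r<t}d_r$ and $w_t=1-y_t$. By (9) we have $0\le d_t\le w_t\le1$, so (11) gives
$$F(A_{t+1},w_{t+1})\le F(A_t,w_t)+\mu(A_t,w_t)\,(cd_t+y_{t+1}-y_t).$$
The factor $\mu(A_t,w_t)$ is nonnegative and $\mathcal F_t$-measurable. By (9), the last term has nonpositive expectation. Using (10) at both ends,
$$E\phi(A_t)\le EF(A_t,w_t)\le EF(0,w_1)\le\psi(0)=E\phi(Z_\kappa).$$
Let $t\to\infty$ and apply monotone convergence. ∎

We can now state the main result.

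**Theorem 3** *Let $0<\kappa<1$. For every pair $(i,u)$ and every nondecreasing convex $\phi:[0,\infty)\to\mathbb R$,*
$$E\,\phi(L)\le E\,\phi(\gamma D\,Z_\kappa). \tag{12}$$
*Furthermore, at every pair $(i,u)$,*
$$0\le\overline Q^*-\overline Q^{\pi_\kappa}\le\frac{2\kappa\gamma}{1-\gamma+\kappa(1+\gamma)}\,D, \tag{13}$$
$$0\le\underline Q^*-\underline Q^{\pi_\kappa}\le\frac{\gamma}{1-\gamma}\,\frac{D}{1+c\,p_*}, \tag{14}$$
$$(\overline Q^*-\overline Q^{\pi_\kappa})+c\,EL\le\overline Q^*-\underline Q^* . \tag{15}$$
*The bounds (12)–(14) are optimal, already for MDPs with two actions:*

*(a) For each $\kappa$ there is a sequence of MDPs and starting pairs, with $\gamma\to1$, along which $L/(\gamma D)$ converges in distribution to $Z_\kappa$. Hence, for every $\phi$ as above, the supremum of $E\phi(L/(\gamma D))$ over all discounted MDPs with $D>0$ equals $E\phi(Z_\kappa)$.*

*(b) The constant in (13) is the smallest possible for each $\kappa$ and $\gamma$.*

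*(c) The constant in (14) is the smallest possible for each $\kappa$, $\gamma$ and $p_*\in(0,1)$.*

*Proof of (12)–(15).* If $D=0$, then $L=0$ by (6) and (7), and (12) is trivial. Otherwise let $\mathcal F_t$ be generated by $i_0,\dots,i_t$, and put
$$d_t=\gamma^{t-1}\delta_t^-/D,\qquad y_t=\gamma^{t-1}y(i_t,u_t)/D\qquad(t\ge1).$$
The two conditions in (9) follow from (5) and (6). By (7) we have $L\le\gamma D\sum_{t\ge1}d_t$, so Lemma 2 proves (12).

The lower bounds in (13) and (14) hold by optimality. For the upper bound in (13), let $\Delta$ be the maximum of $\overline Q^*-Q_\kappa$, attained at $(i,u)$. By (1), (2) and (6),
$$\Delta=E_{iu}\delta+\gamma E_{iu}(\overline V^*-V_\kappa)(j)\le c\,(D-\Delta)+\gamma\Delta .$$
Thus $\Delta\le cD/(1-\gamma+c)$. Lemma 1 gives $\overline Q^{\pi_\kappa}(j,\pi_\kappa(j))\ge V_\kappa(j)$, so at every pair
$$(\overline Q^*-\overline Q^{\pi_\kappa})(i,u)\le\gamma E_{iu}(\overline V^*-V_\kappa)(j)\le\frac{\gamma c}{1-\gamma+c}\,D .$$
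Substituting the value of $c$ gives (13).

For (14), fix $(i,u)$ and let $d$ be the largest value of $\delta^-(i,u,j)$ over successors. It is attained at every successor that minimizes $V_\kappa$. Hence $y(i,u)\ge cp_*d$ by (5), and (6) gives $d\le D/(1+cp_*)$. Insert this in (7) and take the supremum over trajectories.

Finally, (5) and (7) give $c\,EL\le y\le\overline Q^{\pi_\kappa}-\underline Q^*$, which is (15). ∎

Statements (a)–(c) are proved in section 4. To turn (12) into explicit numbers, let $s_\kappa$ be the unique positive solution of
$$\int(e^{sv}-1)\,\nu(dv)=\sum_{n\ge1}\frac{\beta\,s^n}{n!\,(n-\beta)}=1 . \tag{16}$$

**Corollary 4 (Exact Tail Exponent)** *For every event $B$ of probability $\eta>0$,*
$$E\big[G^{\pi_\kappa}(i,u)\mid B\big]\ge\underline Q^*(i,u)-\gamma D\,\frac{1+\log(1/\eta)}{s_\kappa}. \tag{17}$$
*For every $x\ge0$, with the supremum taken over all discounted MDPs and starting pairs,*
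$$e^{-s_\kappa(x+1)}\le\sup P(L>x\gamma D)\le e^{1-s_\kappa x}. \tag{18}$$
*Moreover, $s_\kappa\ge\log(1/\beta)$, and $s_\kappa=\log(1/\beta)+\log\log(1/\beta)+o(1)$ as $\kappa\to1$.*

*Proof.* Write $s=s_\kappa$. We begin with the classical Lundberg argument. Let $\tau=\inf\{t:Y_t>x\}$, which is finite almost surely. Then $P(Z_\kappa>x)=Ee^{-\tau}$ and $x\le Y_\tau\le x+1$. By (16), $e^{sY_t-t}$ is a martingale, and it is bounded up to time $\tau$. Optional stopping gives $Ee^{sY_\tau-\tau}=1$, so
$$e^{-s(x+1)}\le P(Z_\kappa>x)\le e^{-sx}. \tag{19}$$

If $D=0$ then $L=0$, so assume $D>0$ and put $X=L/(\gamma D)$. By (12) and (19), $E(X-b)^+\le e^{-sb}/s$ for $b\ge0$. With $b=\log(1/\eta)/s$ we obtain
$$E[X\mid B]\le b+\frac{E(X-b)^+}{\eta}\le\frac{1+\log(1/\eta)}s .$$
This proves (17). The choice $B=\{X>x\}$ gives the upper bound in (18). The lower bound follows from (19) and Theorem 3(a).

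Let $h(s)=\sum_{n\ge1}s^n/(n\cdot n!)=\int_0^s(e^z-1)\,dz/z$. Since $n(1-\beta)\le n-\beta\le n$, equation (16) gives $1/\beta-1\le h(s)\le1/\beta$. The last two claims follow from $h(s)\le e^s-1$ and from $h(s)\sim e^s/s$ as $s\to\infty$. ∎

We add four comments on these results.

1. In its uniform reading, (3) bounds the shortfall by $\gamma D/c$ multiplied by $1/((1-\gamma)p_*)$. The dominating variable in (12) has mean $\gamma D/c$ and an exponential tail. For example, take $\gamma=0.99$, $\kappa=0.9$ and $p_*=0.01$. Then (3) allows a shortfall of $550D$, and the sharp sure bound (14) allows about $84D$. By (17), the average shortfall on any event of probability $0.01$ is below $1.9D$.

2. Inequalities (13) and (14) strictly improve the uniform reading of (3). They also give the limits $\overline Q^{\pi_\kappa}\to\overline Q^*$ as $\kappa\to0$ and $\underline Q^{\pi_\kappa}\to\underline Q^*$ as $\kappa\to1$, because $p_*$ is at least the smallest positive transition probability. Inequality (15) is a valid componentwise substitute for (3). It is elementary, and close in spirit to the supermartingale property of conditional expectiles (Bellini et al., 2018).

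3. Garsia's inequality applies to (9) through the bound $d_t+E[\sum_{r>t}d_r\mid\mathcal F_{t+1}]\le1+1/c$. It gives tail exponents below $1-\beta$, which stay bounded as $\kappa\to1$. The true exponent $s_\kappa$ tends to infinity.

4. The proofs of (12), (14) and (15) need only that some successor has $\delta\le0$ and that $E_{iu}\delta\ge cE_{iu}\delta^-$. In that case $y$ is at least each of the two expressions in (5), which suffices. These bounds therefore also hold for iterated conditional value at risk at level $\beta$. That criterion is defined by $\min E_{iu}[\xi\delta]=0$, the minimum being over densities $0\le\xi\le1/\beta$, and one takes $\xi$ proportional to $1+c\,\mathbf 1_{\{\delta<0\}}$. We do not claim sharpness for it.

## 4 EXAMPLES: EXTREMAL INVESTMENT PROBLEMS

All our examples have the same form. The positions are an entry, an absorbing exit without payments, and finitely many nodes. The two actions are *cash* and *invest*. At the entry both actions lead to node 1 with payment zero. At a node $k$, cash leads to the exit with payment zero. Invest draws a payment $\rho$ and a next position from a finite distribution satisfying
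$$\beta\,E_k\rho^+=E_k\rho^-,\qquad\text{equivalently}\qquad E_k\rho=c\,E_k\rho^- . \tag{20}$$

To fit the model of section 2, let the state consist of the position and the last payment $\rho$, and give the reward $\rho/\gamma$ in that state under both actions. This adds the same amount to all values and returns from that state. It changes none of the differences that concern us, so we suppress it.

By (20), $Q_\kappa=0$ solves (2). Also $\underline V^*=0$ and $\underline Q^*(k,\text{invest})=-w_k$, where $w_k$ is the largest possible value of $\rho^-$ at node $k$. Always investing maximizes the expected return, since each investment has nonnegative mean. Its values $z_k$, with $z=0$ at the exit, satisfy
$$z_k=E_k\big[c\rho^-+\gamma z_{\text{next}}\big],\qquad\text{and}\qquad D=\max_k\,(z_k+w_k). \tag{21}$$

In these problems every policy is greedy, but the conclusions do not depend on ties. Add a small constant $\zeta$ to every investment payment. If $\zeta<0$, then $V_\kappa=0$ and cash is the only greedy action at each node. If $\zeta>0$, then $V_\kappa\ge0$ and $Q_\kappa(k,\text{invest})\ge\zeta$, so invest is the only greedy action. All values, and the returns of each fixed policy, move by at most $|\zeta|/(1-\gamma)$. We may therefore work with $\zeta=0$ and choose either policy. We always start at the entry.

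**A repeated bet: proof of (b), and failure of (3).** There is one node, and investing always returns to it. The payment is $-1$ with probability $q\in(0,1)$ and $q/(\beta(1-q))$ otherwise. By (21),
$$z_1=\frac{cq}{1-\gamma},\qquad D=1+z_1 .$$
The cash policy loses $\gamma z_1$ in expected return. As $q\to1$, the ratio $\gamma z_1/D$ tends to $\gamma c/(1-\gamma+c)$, which is the constant in (13). This proves (b).

At the entry we have $\overline Q^*-\underline Q^*=\gamma z_1$ and $p_\kappa=1$. The cash policy thus violates the first inequality in (3) whenever $2\kappa\gamma<1-\gamma$. For the investing policy, the second inequality in (3) reads
$$\frac\gamma{1-\gamma}\le\frac\gamma{1-\gamma}\cdot\frac{\gamma q}{1-\gamma}.$$
For every $\kappa$ and $\gamma$, this fails when $q$ is small.

**A rare losing streak: proof of (c).** There is again one node. Fix $p\in(0,1)$ and $0<\varepsilon<1-p$. Investing has three outcomes:

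- with probability $p$, the payment is $-1$ and the process exits;
- with probability $\varepsilon$, the payment is $-(1-\varepsilon)$ and the process stays at the node;
- otherwise the process exits with the positive payment determined by (20).

The first outcome is the unique worst successor, so $p_*=p$. This remains true for small $\zeta$. By (21),
$$D=1+\frac{c\,(p+\varepsilon(1-\varepsilon))}{1-\gamma\varepsilon}\longrightarrow1+cp\qquad(\varepsilon\to0).$$
Under the investing policy, the trajectory that stays at the node forever has return $-\gamma(1-\varepsilon)/(1-\gamma)$. Since $\underline Q^*=0$ at the entry, letting $\varepsilon\to0$ proves (c).

**A rising market with crashes: proof of (a).** Let $n\ge2$ and $0<\varepsilon<1$. The nodes are $1,\dots,n-1$, and we identify $n$ with the exit. Investing at node $k$ has three outcomes:

- with probability $(1-\varepsilon)(1-\beta/k)$, the process rises to $k+1$ with payment zero;
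- with probability $(1-\varepsilon)\beta/k$, it crashes to node 1 with payment $-k/n$;
- with probability $\varepsilon$, it exits with the prize $(1-\varepsilon)/(n\varepsilon)$.

Crashes thus become rarer and larger as the market rises. Condition (20) holds, $w_k=k/n$, and (21) reads
$$z_k=(1-\varepsilon)\Big[\frac{1-\beta}n+\gamma\Big(\frac\beta k\,z_1+\Big(1-\frac\beta k\Big)z_{k+1}\Big)\Big].$$
The nonnegative vector $(1-k/n)_k$ solves this equation when $\varepsilon=0$ and $\gamma=1$. It is therefore a supersolution for our parameters, and monotone iteration gives $0\le z_k\le1-k/n$. Consequently
$$1-1/n\le D\le1 .$$

Consider the investing policy. The chain without prizes reaches $n$ after finitely many steps almost surely. Let $Z^{(n)}$ be the undiscounted sum of its crash losses. For fixed $n$, the probability that a prize interrupts this chain tends to zero with $\varepsilon$. Hence $L$ converges in distribution to $Z^{(n)}$ as $\varepsilon\to0$ and $\gamma\to1$.

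It remains to find the limit of $Z^{(n)}$. A climb from node 1 reaches $k$ with probability $r_k=\prod_{1\le l<k}(1-\beta/l)$, the tail of the Sibuya distribution. It crashes at $k<n$ with probability $r_k\beta/k$, and these probabilities sum to $1-r_n$. Conditioning on the first climb gives
$$Ee^{-\lambda Z^{(n)}}=r_n+Ee^{-\lambda Z^{(n)}}\sum_{k<n}r_k\frac\beta k\,e^{-\lambda k/n},$$
and therefore
$$Ee^{-\lambda Z^{(n)}}=\Big(1+\sum_{k<n}\frac{r_k}{r_n}\,\frac\beta k\,\big(1-e^{-\lambda k/n}\big)\Big)^{-1}. \tag{22}$$

We have $k^\beta r_k\to1/\Gamma(1-\beta)$. In particular $r_k/r_n\le C(k/n)^{-\beta}$, with $C$ depending only on $\beta$. Write the sum in (22) as the integral over $v\in(0,1)$ of $n$ times the term with $k=\lceil nv\rceil$, taking the term $k=n$ to be zero. The integrand converges to $\beta v^{-1-\beta}(1-e^{-\lambda v})$ and is at most $C\beta\lambda v^{-\beta}$. By dominated convergence, (22) tends to the Laplace transform in (4). Thus $Z^{(n)}$ converges in distribution to $Z_\kappa$.

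Choose $\varepsilon_n\to0$ and $\gamma_n\to1$ fast enough. Since $\gamma_nD\to1$, the variables $L/(\gamma_nD)$ then converge in distribution to $Z_\kappa$. A nondecreasing convex $\phi$ on $[0,\infty)$ is continuous and bounded below, so
$$\liminf_{n\to\infty} E\phi\big(L/(\gamma_nD)\big)\ge E\phi(Z_\kappa).$$
The reverse inequality is (12). This proves (a) and completes the proof of Theorem 3. ∎

## 5 CONCLUSION

For every $\kappa>0$, the risk sensitive policy obeys a safety guarantee that involves the MDP only through its inherent risk $D$. Its shortfall is dominated by $\gamma DZ_\kappa$, and hence by $DZ_\kappa$, however long the horizon and however rare the bad transitions. The law of $Z_\kappa$ gives the best bound for all increasing convex penalties simultaneously, and $s_\kappa$ is the exact tail exponent. The constants for the expected and the worst case return are optimal at each discount factor. The distributional bound is optimal over all discount factors together, and its exact form at a fixed $\gamma$ remains open.

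**References**

F. Bellini, V. Bignozzi, G. Puccetti (2018) Conditional Expectiles, Time Consistency and Mixture Convexity Properties. *Insurance: Mathematics and Economics* 82.

F. Bellini, B. Klar, A. Müller, E. Rosazza Gianin (2014) Generalized Quantiles as Risk Measures. *Insurance: Mathematics and Economics* 54.

D. L. Burkholder (1984) Boundary Value Problems and Sharp Inequalities for Martingale Transforms. *Annals of Probability* 12.

P. Clavier, E. Rachelson, E. Le Pennec, M. Geist (2024) Bootstrapping Expectiles in Reinforcement Learning. arXiv:2406.04081.

D. A. Darling (1952) The Influence of the Maximum Term in the Addition of Independent Random Variables. *Transactions of the American Mathematical Society* 73.

A. M. Garsia (1973) *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin.

A. Ghanem, M. Ghogho (2026) Upper-Expectile Multi-Step Q-Learning for Off-Policy Reinforcement Learning. arXiv:2608.02034.

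M. Heger (1994) Consideration of Risk in Reinforcement Learning. *Proceedings of the 11th International Conference on Machine Learning.*

D. A. Iancu, M. Petrik, D. Subramanian (2015) Tight Approximations of Dynamic Risk Measures. *Mathematics of Operations Research* 40.

F. Kühn, R. L. Schilling (2022) Maximal Inequalities and Some Applications. arXiv:2204.04690.

O. Mihatsch, R. Neuneier (2002) Risk-Sensitive Reinforcement Learning. *Machine Learning* 49.

R. Neuneier, O. Mihatsch (1999) Risk Sensitive Reinforcement Learning. *Advances in Neural Information Processing Systems 11.*

J. Pitman, M. Yor (1997) The Two-Parameter Poisson–Dirichlet Distribution Derived from a Stable Subordinator. *Annals of Probability* 25.

A. Ruszczyński (2010) Risk-Averse Dynamic Programming for Markov Decision Processes. *Mathematical Programming* 125.
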